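\documentclass[10pt,journal,letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lone}{\mathcal{L}^1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\renewcommand{\thedefinition}{\arabic{section}.\arabic{definition}}
\renewcommand{\theremark}{\arabic{section}.\arabic{remark}}

\begin{document}

\title{On an elementary proof of the Ishwar--Moulin theorems for the
maxent distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short, self-contained proofs are given for the existence and
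characterization theorems of Ishwar and Moulin on the maximum entropy
(maxent) distribution. Under finitely many moment inequalities, a
maxent density of finite entropy is shown to be exponential on its
support, with nonnegative multipliers. The proof combines the bound
$\ln(1+s)\le s$ with a short induction on the number of constraints.
It uses neither Lagrange duality nor the Hahn--Banach theorem, and it
does not need the strict feasibility assumed in the original. The two
original existence theorems are proved together. The assumptions are
that the family of densities is convex and $\Lone$-closed, that some
member has entropy above $-\infty$, and that the family has bounded
means for a function $\psi$ with $e^{-\lambda\psi}$ integrable for all
$\lambda>0$. The only limit theorem for integrals that is used is
Fatou's lemma.
\end{abstract}

\section{Introduction}

Suppose that a prior density must be chosen for a random vector, and
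that all we know are upper bounds on finitely many generalized
moments. The maxent principle selects the admissible density of
largest differential entropy. A formal calculation with Lagrange
multipliers suggests that this density is exponential in the moment
functions. To justify the calculation one has to show that the maximum
is attained and that multipliers exist. Neither is automatic when the
underlying set has infinite volume or the moment functions are
unbounded.

Ishwar and Moulin \cite{IM} gave rigorous sufficient conditions for
both. Their characterization theorem is proved in four stages. A
Lagrange duality theorem \cite{Luenberger} supplies multipliers,
provided that some density meets every constraint strictly. The
Lagrangian is then differentiated with the help of monotone
convergence. The Hahn--Banach theorem converts the resulting identity
into the exponential form. Finally, the support is identified through
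the joint lower semicontinuity of cross-entropy. Their two existence
theorems quote this semicontinuity and a version of Tops{\o}e's
theorem on the center of attraction \cite{Topsoe}.

Our proofs need none of these results. The main simplification is to
postpone the multipliers. If $p$ is a maxent density and $q$ is bounded
with mean zero under $p$, then $(1+tq)p$ is a density for small $t$.
Nonnegativity thus ceases to be a constraint, and admissibility of the
perturbation comes down to finitely many \emph{linear} inequalities in
$q$. Linear inequalities need no constraint qualification. An
induction on their number, which is Farkas' lemma and is proved below,
yields the multipliers, their signs and the pointwise formula for $p$
at once. This replaces the first three stages. The fourth is replaced
by the identity $\ln(ab)=\ln a+\ln b$ and concavity.

Several ingredients come from earlier work. Bounded multiplicative
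perturbations go back to Csisz\'ar \cite{Cs75}, who combined them with
the Hahn--Banach theorem to describe minimum cross-entropy
distributions under equality constraints, and they are also used in
\cite{IM}. Csisz\'ar treated inequality constraints for cross-entropy
in \cite{Cs84}, without strict feasibility. These papers are the
closest to our characterization. They work with a reference
probability measure, which we do not have, and with separation and
duality arguments, which we avoid. The inductive proof of Farkas'
lemma \cite{Farkas} is that of Bartl \cite{Bartl}, written here for
integrable functions. That the infinite slope of $-s\ln s$ at zero
forces a maximal support is well known; see, for example,
\cite{Zalinescu}. Our existence proof keeps the nearest-point outline
of \cite{Cs75,Topsoe} and the device from \cite{IM} of sending a
parameter $\lambda$ to zero. The saving there is that two pointwise
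inequalities replace the quoted theorems, and that one argument covers
both finite and infinite volume.

Later treatments are either more general and longer, or address the
easier direction. Csisz\'ar and Mat\'u\v{s} \cite{CM} dispense with the
primal constraint qualification for general convex integrands under
equality constraints, using convex duality and conic cores. Tabri
\cite{Tabri} allows infinitely many inequalities for cross-entropy,
using Fenchel duality under integrability and strict feasibility
assumptions. The short arguments in
\cite{Zalinescu,Dymetman,Strimmer} show that an exponential density
with the prescribed moments is optimal. This corresponds to the
converse, Theorem~\ref{thm:converse} below, which we include for
completeness with its standard proof.

Section~\ref{sec:background} fixes the notation and the problem.
Section~\ref{sec:results} states the theorems and compares them with
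those of \cite{IM}. The appendices contain all the proofs. From
outside they use only the completeness of $\Lone$, the existence of
almost everywhere convergent subsequences of $\Lone$-convergent
sequences, the Cauchy--Schwarz inequality and Fatou's lemma.

\section{Background and problem statement}\label{sec:background}

{\bf Notation:} Fix a measurable set $S\subseteq\R^d$ whose volume $|S|$
is positive and possibly infinite. Functions are measurable and
real-valued on $S$, integrals are over $S$ unless marked otherwise, and
functions that agree almost everywhere (a.e.) are identified. A pdf is
a nonnegative function $\pi$ with $\int\pi=1$. Its support is
$S_\pi:=\{\pi>0\}$. We write
\[
\E_\pi[\phi]:=\int\phi\pi,\qquad h(\pi):=\int\eta(\pi),
\]
where $\eta(s):=-s\ln s$ and $\eta(0):=0$. An integral exists, possibly
with an infinite value, if the positive or the negative part of the
integrand is integrable. A condition such as $h(\pi)>-\infty$ includes
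the existence of the integral. We set $0\cdot(\pm\infty)=0$.

Let $\Gamma$ be a finite set. Given functions $\phi_\gamma$ and real
numbers $u_\gamma$ for $\gamma\in\Gamma$, the admissible pdfs form the
convex set
\begin{equation}\label{eq:omega}
\Omega:=\{\pi:\ \E_\pi[\phi_\gamma]\le u_\gamma
\text{ for all }\gamma\in\Gamma\}.
\end{equation}
The value $\E_\pi[\phi_\gamma]=-\infty$ is allowed. Constraint $\gamma$
is \emph{active} at $\pi$ if $\E_\pi[\phi_\gamma]=u_\gamma$.

\begin{definition}[Maxent pdf]
A member $p$ of a family $F$ of pdfs is a maxent pdf in $F$ if $h(p)$
exists and $h(p)\ge h(\pi)$ for every $\pi\in F$ whose entropy exists.
\end{definition}

\begin{definition}[Stability on $S$]
A function $\psi$ is stable on $S$ if $\int e^{-\lambda\psi}<\infty$ for
every $\lambda>0$.
\end{definition}

The stable functions of \cite{IM} are those that are stable on $\R^d$,
and they are stable on every $S$. If $|S|<\infty$, then $\psi=0$ is
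stable on $S$.

The problem is to decide when a maxent pdf exists, and to describe it
when $F=\Omega$.

\section{Existence and characterization}\label{sec:results}

We begin with the form of the solution. The proof is in
Appendix~\ref{app:char}.

\begin{theorem}[Characterization]\label{thm:char}
Let $p$ be a maxent pdf in the family $\Omega$ of \eqref{eq:omega}, and
let $h(p)$ be finite.
\begin{itemize}
\item[(a)] Every $\pi\in\Omega$ with $h(\pi)>-\infty$ vanishes a.e.\
outside $S_p$.
\item[(b)] There are real numbers $\alpha$ and $\lambda_\gamma\ge0$,
$\gamma\in\Gamma$, such that
\begin{gather}
p={\bf 1}_{S_p}\exp\Big\{-\alpha-\sum_\gamma
\lambda_\gamma\phi_\gamma\Big\}\quad\text{a.e.},\label{eq:form}\\
\sum_\gamma\lambda_\gamma\big(\E_p[\phi_\gamma]-u_\gamma\big)=0.
\label{eq:slack}
\end{gather}
They satisfy
\begin{gather}
\alpha=\ln\int_{S_p}\exp\Big\{-\sum_\gamma
\lambda_\gamma\phi_\gamma\Big\},\label{eq:alpha}\\
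h(p)=\alpha+\sum_\gamma\lambda_\gamma\E_p[\phi_\gamma]
=\alpha+\sum_\gamma\lambda_\gamma u_\gamma.\label{eq:value}
\end{gather}
\end{itemize}
\end{theorem}

\begin{remark}
These are all the conclusions of \cite[Theorem~3.1]{IM}. That theorem
also assumes strict feasibility, that is, a pdf $\pi_0$ with
$\E_{\pi_0}[\phi_\gamma]<u_\gamma$ for every $\gamma$.
\end{remark}

\begin{theorem}[Converse]\label{thm:converse}
Suppose that $p\in\Omega$ has property (a) and satisfies
\eqref{eq:form} and \eqref{eq:slack} for some real $\alpha$ and
$\lambda_\gamma\ge0$. Then $p$ is the unique maxent pdf in $\Omega$, and
its entropy has the finite value \eqref{eq:value}.
\end{theorem}

This is \cite[Theorem~3.2]{IM}. We turn to existence. The next two
results are proved in Appendix~\ref{app:exist}.

\begin{theorem}[Existence]\label{thm:exist}
Let $F$ be a convex family of pdfs that is closed in $\Lone$ and
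contains a pdf $\pi_0$ with $h(\pi_0)>-\infty$. Suppose that there are a
function $\psi$, stable on $S$, and real numbers $L,u$ such that
\[
L\le\E_\pi[\psi]\le u\quad\text{for all }\pi\in F.
\]
Then $F$ contains a unique maxent pdf, and its entropy is finite.
\end{theorem}

\begin{remark}
A subset of $\Lone$ is closed if and only if it is complete. Hence
Theorem~\ref{thm:exist} contains the theorem for a stabilizing
constraint, \cite[Theorem~3.5]{IM}. With $\psi=0$ it gives the theorem
for finite volume, \cite[Theorem~3.3]{IM}.
\end{remark}

\begin{corollary}[Existence and form under moment inequalities]
\label{cor:main}
Let every $\phi_\gamma$ be bounded below, and suppose that
\begin{itemize}
\item[(i)] $|S|<\infty$, or some $\phi_{\gamma_0}$ is stable on $S$;
\item[(ii)] some $\pi_0\in\Omega$ has $h(\pi_0)>-\infty$.
\end{itemize}
Then $\Omega$ contains a unique maxent pdf. It has finite entropy and
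satisfies all the conclusions of Theorem~\ref{thm:char}.
Condition~(ii) holds whenever the set
$C:=\bigcap_\gamma\{\phi_\gamma\le u_\gamma\}$ has positive volume.
\end{corollary}

\begin{remark}
This contains \cite[Corollaries~3.4 and~3.6]{IM}. The proofs given
there appeal to the characterization theorem, although $|C|>0$ does not
imply strict feasibility. For instance, let $S=[0,2]$, with the single
constraint $\E_\pi[\phi]\le0$ for $\phi={\bf 1}_{(1,2]}$. Then
$C=[0,1]$, the maxent pdf $p$ is uniform on $C$, and no pdf is strictly
feasible. The Lagrangian argument cannot succeed here: for every
$\lambda\ge0$, the pdf $\pi$ proportional to $e^{-\lambda\phi}$ on $S$
gives
\[
h(\pi)-\lambda\E_\pi[\phi]=\ln(1+e^{-\lambda})>0=h(p).
\]
Theorem~\ref{thm:char} covers such cases, and so establishes the two
corollaries as they are stated in \cite{IM}.
\end{remark}

\appendices
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}
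\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

\section{Preliminaries}

\begin{lemma}[Scalar relations]
For $a,b\ge0$ and $s>-1$,
\begin{align}
\eta(ab)&=a\eta(b)+b\eta(a),\label{eq:product}\\
\eta(1+s)&\ge-s-s^2,\label{eq:quad}\\
\eta(a)&\le-a\ln b+b-a\qquad(b>0),\label{eq:tangent}\\
\frac{(a-b)^2}{4(a+b)}&\le
2\eta\Big(\frac{a+b}{2}\Big)-\eta(a)-\eta(b),\label{eq:mid}
\end{align}
where $0/0:=0$. Equality in \eqref{eq:tangent} requires $a=b$.
\end{lemma}

\begin{IEEEproof}
The first relation is the product rule for logarithms, and the second
follows from $\ln(1+s)\le s$. Since $\eta''(x)=-1/x$, the function
$\eta$ is strictly concave, and the right side of \eqref{eq:tangent} is
its tangent line at $b$. For $a+b>0$, the function
$\eta(x)+x^2/(2(a+b))$ is still concave on $[0,a+b]$. Its midpoint
inequality at $a$ and $b$ is \eqref{eq:mid}.
\end{IEEEproof}

\begin{lemma}[Farkas' lemma for integrable functions]\label{lem:farkas}
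Let $\E$ denote expectation under a pdf $p$, and let
$f,g_1,\dots,g_m$ be integrable under $p$. Suppose that, for every
bounded function $q$,
\begin{equation}\label{eq:implication}
\E[qg_i]\le0\text{ for all }i\quad\Longrightarrow\quad\E[qf]\le0.
\end{equation}
Then $f=\sum_i\lambda_ig_i$ a.e.\ on $S_p$ for some $\lambda_i\ge0$.
\end{lemma}

\begin{IEEEproof}
We use induction on $m$, following \cite{Bartl}. If $m=0$, then
$q=\operatorname{sgn}f$ gives $\E|f|=0$.

Let $m\ge1$. If \eqref{eq:implication} remains true with $g_m$ deleted,
apply the induction hypothesis and take $\lambda_m=0$. Otherwise some
bounded $v$ has $\E[vg_i]\le0$ for $i<m$ and $\E[vf]>0$. Then
$\E[vg_m]>0$ by \eqref{eq:implication}, and we scale $v$ so that
$\E[vg_m]=1$. For integrable $g$ and bounded $q$, put
\[
\tilde g:=g-\E[vg]\,g_m,\qquad \hat q:=q-\E[qg_m]\,v.
\]
Then $\E[q\tilde g]=\E[\hat qg]$ and $\E[\hat qg_m]=0$. Applying
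\eqref{eq:implication} to $\hat q$ therefore shows that
$\tilde f,\tilde g_1,\dots,\tilde g_{m-1}$ satisfy the hypothesis of the
lemma. So $\tilde f=\sum_{i<m}\lambda_i\tilde g_i$ a.e.\ on $S_p$, with
$\lambda_i\ge0$. This says that $f=\sum_{i\le m}\lambda_ig_i$, where
\[
\lambda_m:=\E[vf]-\sum_{i<m}\lambda_i\E[vg_i]>0.
\]
\end{IEEEproof}

\section{Proof of the characterization theorems}\label{app:char}

\subsubsection{Proof of Theorem~\ref{thm:char}(a)}
Let $\pi\in\Omega$ have $h(\pi)>-\infty$. Then $h(\pi)$ is finite, since
$h(\pi)\le h(p)$. For $0<t<1$,
\[
\eta\big((1-t)p+t\pi\big)\ge
(1-t)\eta(p)+t\eta(\pi)+\eta(t)\pi{\bf 1}_{\{p=0\}}.
\]
This is concavity where $p>0$, and it is \eqref{eq:product} where $p=0$.
The right side is integrable. So the mixture, which lies in $\Omega$,
has an entropy, and this is at most $h(p)$. Integrating and dividing by
$t$ gives
\[
\ln(1/t)\int_{\{p=0\}}\pi\ \le\ h(p)-h(\pi).
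\]
As $t\downarrow0$, this forces $\int_{\{p=0\}}\pi=0$.
\hfill\IEEEQED

\medskip
\subsubsection{Proof of Theorem~\ref{thm:char}(b)}
Write $\E$ for $\E_p$, and let $A$ be the set of constraints active at
$p$. On $S_p$ define
\[
f:=-\ln p-h(p),\qquad
g_\gamma:=\phi_\gamma-u_\gamma\quad(\gamma\in A).
\]
These functions are integrable under $p$ and have mean zero. We check
that they satisfy \eqref{eq:implication}.

Let $q$ be bounded, with $\E[qg_\gamma]\le0$ for $\gamma\in A$.
Subtracting a constant from $q$ changes neither $\E[qf]$ nor
$\E[qg_\gamma]$, so we may assume that $\E[q]=0$. For small $t>0$, the
function $p_t:=(1+tq)p$ is then a pdf between $p/2$ and $2p$. If
$\E[\phi_\gamma]=-\infty$, it follows that
$\E_{p_t}[\phi_\gamma]=-\infty$. Otherwise
\[
\E_{p_t}[\phi_\gamma]=\E[\phi_\gamma]+t\,\E[q\phi_\gamma].
\]
This is at most $u_\gamma$ for $\gamma\in A$, because
$\E[q\phi_\gamma]=\E[qg_\gamma]\le0$. It is below $u_\gamma$ for
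$\gamma\notin A$ once $t$ is small. As $\Gamma$ is finite,
$p_t\in\Omega$ for all small $t>0$.

By \eqref{eq:product} and \eqref{eq:quad},
\[
\eta(p_t)\ge(1+tq)\,\eta(p)-(tq+t^2q^2)\,p.
\]
The right side is integrable, and $\E[q]=0$. Hence
\[
h(p)\ge h(p_t)\ge h(p)+t\,\E[qf]-t^2\,\E[q^2].
\]
Thus $\E[qf]\le t\,\E[q^2]$ for all small $t>0$, and $\E[qf]\le0$.

Lemma~\ref{lem:farkas} now gives $\lambda_\gamma\ge0$, $\gamma\in A$,
with
\[
-\ln p=h(p)+\sum_{\gamma\in A}\lambda_\gamma(\phi_\gamma-u_\gamma)
\quad\text{a.e.\ on }S_p.
\]
Put $\lambda_\gamma:=0$ for $\gamma\notin A$ and
$\alpha:=h(p)-\sum_\gamma\lambda_\gamma u_\gamma$. Then \eqref{eq:form},
\eqref{eq:slack} and \eqref{eq:value} hold, and \eqref{eq:alpha} follows
from $\int p=1$.
\hfill\IEEEQED

\medskip
\subsubsection{Proof of Theorem~\ref{thm:converse}}
No term in \eqref{eq:slack} is positive, so every term is zero. With
\eqref{eq:form} this gives \eqref{eq:value}. Let $\pi\in\Omega$ have
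$h(\pi)>-\infty$, so that $\pi=0$ a.e.\ outside $S_p$. Integrating
\eqref{eq:tangent} over $S_p$, with $a=\pi$ and $b=p$, gives
\[
h(\pi)\le\alpha+\sum_\gamma\lambda_\gamma\E_\pi[\phi_\gamma]\le h(p).
\]
If $h(\pi)=h(p)$, then equality holds a.e.\ in \eqref{eq:tangent}, and
$\pi=p$.
\hfill\IEEEQED

\section{Proof of the existence results}\label{app:exist}

\subsubsection{Proof of Theorem~\ref{thm:exist}}
For $\lambda>0$ let $Z_\lambda:=\int e^{-\lambda\psi}$. By
\eqref{eq:tangent} with $b=e^{-\lambda\psi}$,
\[
G_\lambda(\pi):=\lambda\psi\pi+e^{-\lambda\psi}-\eta(\pi)\ge0.
\]
For $\pi\in F$ the first two terms are integrable. So $h(\pi)$ exists,
and
\begin{equation}\label{eq:G}
0\le\int G_\lambda(\pi)=\lambda\E_\pi[\psi]+Z_\lambda-h(\pi).
\end{equation}
Hence $H:=\sup_F h$ lies between $h(\pi_0)$ and $u+Z_1$, and is finite.

Let $\pi,\rho\in F$ have finite entropy. Their midpoint belongs to $F$,
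so the Cauchy--Schwarz inequality and \eqref{eq:mid} give
\[
\|\pi-\rho\|_1^2\le2\int\frac{(\pi-\rho)^2}{\pi+\rho}
\le8\big(2H-h(\pi)-h(\rho)\big).
\]
Thus there is at most one maxent pdf, and any sequence $\pi_n\in F$ with
$h(\pi_n)\to H$ is Cauchy in $\Lone$. Take such a sequence. Its limit
$p$ lies in $F$, and after passing to a subsequence $\pi_n\to p$ a.e.

Then $G_\lambda(\pi_n)\to G_\lambda(p)$ a.e., and Fatou's lemma with
\eqref{eq:G} gives
\[
\lambda L+Z_\lambda-h(p)\le\int G_\lambda(p)\le\lambda u+Z_\lambda-H.
\]
So $h(p)\ge H-\lambda(u-L)$ for every $\lambda>0$, and $h(p)=H$.
\hfill\IEEEQED

\medskip
\subsubsection{Proof of Corollary~\ref{cor:main}}
Let $L$ be a common lower bound for the $\phi_\gamma$. Suppose that
$\pi_n\in\Omega$ and $\pi_n\to\pi$ in $\Lone$. Then $\pi$ is a pdf.
Fatou's lemma, applied to $(\phi_\gamma-L)\pi_n$ along an a.e.\
convergent subsequence, gives $\E_\pi[\phi_\gamma]\le u_\gamma$. So
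$\Omega$ is closed.

Apply Theorem~\ref{thm:exist} to $F=\Omega$, with $\psi=0$ if
$|S|<\infty$ and with $\psi=\phi_{\gamma_0}$ otherwise. Then apply
Theorem~\ref{thm:char}. Finally, if $|C|>0$, choose $C'\subseteq C$ with
$0<|C'|<\infty$. The uniform pdf on $C'$ belongs to $\Omega$ and has
entropy $\ln|C'|$, so (ii) holds.
\hfill\IEEEQED

\begin{thebibliography}{12}

\bibitem{IM}
P.~Ishwar and P.~Moulin, ``On the existence and characterization of the
maxent distribution under general moment inequality constraints,''
\emph{IEEE Trans. Inform. Theory}, vol.~51, pp.~3322--3333, 2005;
arXiv:cs/0506013.

\bibitem{Luenberger}
D.~G. Luenberger, \emph{Optimization by Vector Space Methods}.
New York: Wiley, 1969.

\bibitem{Topsoe}
F.~Tops{\o}e, ``Information theoretical optimization techniques,''
\emph{Kybernetika}, vol.~15, 1979.

\bibitem{Cs75}
I.~Csisz\'ar, ``$I$-divergence geometry of probability distributions and
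minimization problems,'' \emph{Ann. Probab.}, vol.~3, pp.~146--158,
1975.

\bibitem{Cs84}
I.~Csisz\'ar, ``Sanov property, generalized $I$-projection and a
conditional limit theorem,'' \emph{Ann. Probab.}, vol.~12, pp.~768--793,
1984.

\bibitem{Farkas}
J.~Farkas, ``Theorie der einfachen Ungleichungen,'' \emph{J. Reine
Angew. Math.}, vol.~124, pp.~1--27, 1902.

\bibitem{Bartl}
D.~Bartl, ``A very short algebraic proof of the Farkas lemma,''
\emph{Math. Methods Oper. Res.}, vol.~75, pp.~101--104, 2012.

\bibitem{Zalinescu}
C.~Z\u{a}linescu, ``On Lagrange multipliers in convex entropy
minimization,'' arXiv:1708.08302, 2017.

\bibitem{CM}
I.~Csisz\'ar and F.~Mat\'u\v{s}, ``Generalized minimizers of convex
integral functionals, Bregman distance, Pythagorean identities,''
\emph{Kybernetika}, vol.~48, 2012; arXiv:1202.0666.

\bibitem{Tabri}
R.~V. Tabri, ``The information projection in moment inequality models:
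Existence, dual representation, and approximation,'' arXiv:2107.07140,
2021.

\bibitem{Dymetman}
M.~Dymetman, ``Exponential families from a single KL identity,''
arXiv:2604.28036, 2026.

\bibitem{Strimmer}
K.~Strimmer, ``From physics to statistics: A simple route to exponential
families via maximum entropy,'' arXiv:2604.22752, 2026.

\end{thebibliography}
\end{document}
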